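# A Short Convergence Proof for Sun's Projection and Contraction Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Sun's theorem that his projection and contraction method converges for every continuous pseudomonotone mapping on a closed convex subset of $R^n$, provided a solution exists. The proof follows a single quantity. The contraction inequality sends it to infinity along the iterates, while the line search keeps it bounded near each non-solution. No lower estimate of the step-sizes is needed. The proof also covers Sun's variant for box constraints.

## 1. Introduction

In [10], Sun extended a step-size rule of He [5] from linear programming to nonlinear projection equations. His main result, Theorem 5 of [10], is that the resulting ALGORITHM C converges for continuous pseudomonotone mappings whenever a solution exists (see [11] for related methods). The proof has two parts: a contraction inequality, and an argument that the iterates approach the solution set. A short derivation of the first part is now known from Cai, Gu and He [1]; see also [3, Lemma 3.3]. Those papers assume Lipschitz continuity, which keeps the step-sizes away from zero and makes the second part immediate.

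Under continuity alone the step-sizes may tend to zero, and there are two usual ways of handling this. The first, taken in [10], is by uniform estimates. It uses an acceptance threshold for the line search on compact sets, whose proof is referred to [9], and the monotonicity of the scaled projection residual [4]. It then bounds in turn the mapping, the residual, the first trial step, the accepted step and the decrease. Dang and Lan [2] discuss the role of this monotonicity property in the work of Sun and of Solodov and Svaiter [8]. The second way, used for related methods in [6, 12], first proves that the line search terminates. It then distinguishes whether the step-sizes tend to zero along a subsequence, and if they do, passes to the limit in the last rejected trials.

In this paper we need neither the uniform estimates nor this distinction. Termination of the search at one fixed point, with strict inequality, already shows that nearby the search chooses among finitely many continuous functions. Convergence then follows in a few lines, and only the basic properties of a projection are quoted.

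The convergence theorem is Sun's, and our contraction computation is that of [1, 3] adapted to his step-size. Fixing one Armijo exponent on a neighbourhood is a classical device for descent methods; see Polak [7]. Our contribution is to use it, through Theorem 1 below, in place of the whole step-size analysis. We have not seen this done for the present method.

Let $X\subset R^n$ be nonempty, closed and convex, let $P_X$ be the Euclidean projection onto $X$, and let $F:X\to R^n$ be continuous. These assumptions hold throughout. The problem is to solve

$$x-P_X[x-F(x)]=0. \tag{1.1}$$

We write $X^*$ for its solution set and $\Omega=X\setminus X^*$.

**Definition 1.** $F$ is pseudomonotone over $X$ if, for all $x,y\in X$,

$$F(x)^T(y-x)\ge0\quad\text{implies}\quad F(y)^T(y-x)\ge0. \tag{1.2}$$

## 2. Basic Preliminaries

**Lemma 1** [13]. *The mapping $P_X$ is nonexpansive. For $v\in R^n$ and $p\in X$, we have $p=P_X(v)$ if and only if $(v-p)^T(z-p)\le0$ for all $z\in X$.*

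For $x\in X$ and $\beta>0$, define the following continuous functions of $(x,\beta)$:

$$y=P_X[x-\beta F(x)],\qquad e=x-y,\qquad d=\frac e\beta-F(x)+F(y),\qquad \psi=\frac{\|e\|^2}{\beta}. \tag{2.1}$$

Their arguments are omitted when clear. Lemma 1 gives

$$x\in X^*\iff F(x)^T(z-x)\ge0\ \text{ for all } z\in X\iff e(x,\beta)=0, \tag{2.2}$$

and

$$[F(y)-d]^T(z-y)=[F(x)-e/\beta]^T(z-y)\ge0,\quad\text{for all } z\in X. \tag{2.3}$$

By (2.2), $\psi>0$ on $\Omega\times(0,\infty)$. So the two ratios

$$q(x,\beta)=\frac{e^Td}{\psi},\qquad h(x,\beta)=\frac{\|d\|}{\psi}$$

are continuous there.

We now write Sun's line search in this notation. Fix $\eta,\alpha\in(0,1)$. For $x\in\Omega$, the functions (2.4) and (2.8) of [10] are

$$\eta(x)=\min\{1,\max\{\eta,q(x,1)\}\},\qquad s(x)=\frac{1-\eta}{1-\min\{\eta,q(x,1)\}},$$

because the quotient $t(x)/\|e(x,1)\|^2$ used there equals $1-q(x,1)$. The function $s$ is positive and continuous. Put

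$$m(x)=\min\{m=0,1,2,\dots\mid q(x,s(x)\alpha^m)\ge\eta\},\qquad \beta(x)=s(x)\alpha^{m(x)}. \tag{2.4}$$

If $q(x,1)\ge\eta$, then $\beta(x)=s(x)=1$. Otherwise $s(x)<1$ and $\eta(x)=\eta$, and the test in (2.4) reads $[F(x)-F(y)]^Te\le[1-\eta(x)]\psi$. Thus (2.4) is exactly the rule of [10], and in both cases the accepted step satisfies

$$q(x,\beta(x))\ge\eta(x)\ge\eta. \tag{2.5}$$

**Theorem 1.** *For every $x\in\Omega$ the index $m(x)$ is finite, and the function $H(x)=h(x,\beta(x))$ is locally bounded on $\Omega$.*

*Proof.* Fix $\bar x\in\Omega$. We claim that $q(\bar x,s(\bar x)\alpha^M)>\eta$ for some integer $M\ge0$. If not, then at $x=\bar x$ and every $\beta=s(\bar x)\alpha^m$,

$$(1-\eta)\frac{\|e\|^2}{\beta}\le\psi-e^Td=[F(\bar x)-F(y)]^Te\le\|F(\bar x)-F(y)\|\,\|e\|.$$

As $m\to\infty$ we have $y\to\bar x$, and hence $e/\beta\to0$. Then (2.3) gives $F(\bar x)^T(z-\bar x)\ge0$ for all $z\in X$, contrary to $\bar x\in\Omega$. This proves the claim.

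By continuity, $q(x,s(x)\alpha^M)>\eta$ for all $x\in\Omega$ near $\bar x$. For these $x$ we have $m(x)\le M$, and so

$$H(x)\le\max_{0\le m\le M}h(x,s(x)\alpha^m).$$

The right side is continuous, hence bounded near $\bar x$. ∎

## 3. Algorithms and Convergence

**ALGORITHM C** [10]

Choose $x^0\in X$, $\eta,\alpha\in(0,1)$ and $0<\Delta_1\le\Delta_2<2$. For $k=0,1,\dots$, stop if $x^k\in X^*$, and otherwise do the following.

1. Find $\beta_k=\beta(x^k)$ by (2.4), and let $y^k,e^k,d^k,\psi_k$ be the values of (2.1) at $(x^k,\beta_k)$.
2. Put
$$\rho_k=\eta(x^k)\psi_k/\|d^k\|^2. \tag{3.1}$$
3. With any $\gamma_k\in[\Delta_1,\Delta_2]$, put
$$x^{k+1}=P_X[x^k-\gamma_k\rho_kF(y^k)]. \tag{3.2}$$

**Remark 1.** Step 1 terminates by Theorem 1, and $d^k\ne0$ by (2.5). Multiplying the numerator and denominator of (3.1) by $\beta_k^2$ gives formula (3.6) of [10].

**Theorem 2.** *Let $F$ be continuous and pseudomonotone over $X$, and let $x^*\in X^*$. Then each step of* ALGORITHM C *satisfies*

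$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\eta(x^k)\rho_k\psi_k. \tag{3.3}$$

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$, $u=x-x^+$ and $\lambda=\gamma\rho$. By (2.2) and (1.2), $F(y)^T(y-x^*)\ge0$. Using in turn Lemma 1 for (3.2), this inequality, and (2.3) with $z=x^+$, we get

$$u^T(x^+-x^*)\ge\lambda F(y)^T(x^+-x^*)\ge\lambda F(y)^T(x^+-y)\ge\lambda d^T(x^+-y).$$

Since $x^+-y=e-u$, it follows that

$$\begin{aligned}\|x-x^*\|^2-\|x^+-x^*\|^2&=\|u\|^2+2u^T(x^+-x^*)\\&\ge\|u-\lambda d\|^2+2\lambda e^Td-\lambda^2\|d\|^2.\end{aligned}$$

By (2.5) and (3.1), $e^Td\ge\eta(x)\psi=\rho\|d\|^2$, which gives (3.3). ∎

We can now prove Sun's Theorem 5.

**Theorem 3.** *Let $F$ be continuous and pseudomonotone over $X$, and let $X^*\neq\emptyset$. Then* ALGORITHM C *either stops at a point of $X^*$ or generates a sequence converging to a point of $X^*$.*

*Proof.* Suppose that it does not stop, and put $c=\Delta_1(2-\Delta_2)\eta^2>0$. Since $\rho_k\psi_k=\eta(x^k)/H(x^k)^2$, (3.3) gives

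$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{c}{H(x^k)^2},\quad\text{for all }x^*\in X^*. \tag{3.4}$$

Hence $\{x^k\}$ is bounded and $H(x^k)\to\infty$. Let $\bar x\in X$ be a cluster point. By Theorem 1 it cannot lie in $\Omega$, so $\bar x\in X^*$. By (3.4), $\|x^k-\bar x\|$ is then nonincreasing. It has a subsequence tending to zero, so $x^k\to\bar x$. ∎

This completes the proof of the main theorem. We add a consequence for boxes $X=\{x\mid a\le x\le b\}$, where infinite bounds are allowed. For these, the following variant is stated in [10] without a convergence proof.

**ALGORITHM D** [10]

Perform steps 1 and 2 of ALGORITHM C. Obtain $g_B$ from $g=F(y^k)$ by setting to zero each component $g_i$ for which either $x_i^k=a_i$ and $g_i\ge0$, or $x_i^k=b_i$ and $g_i\le0$. With any $\gamma_k\in[\Delta_1,\Delta_2]$, put

$$\varphi_k=F(x^k)^Te^k,\qquad\sigma_k=\frac{\eta(x^k)\varphi_k}{\|g_B\|^2},\qquad x^{k+1}=P_X[x^k-\gamma_k\max\{\rho_k,\sigma_k\}g_B].$$

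**Corollary 1.** *If $X$ is a box, then Theorem 3 also holds for* ALGORITHM D.

*Proof.* It suffices to verify (3.3), with $\rho_k$ still given by (3.1). Drop the index $k$ and let $x^*\in X^*$. Taking $z=x$ in (2.3) gives $\varphi\ge\psi$. The definition of $g_B$, the inequality $g^T(y-x^*)\ge0$, and (2.5) give

$$g_B^T(x-x^*)\ge g^T(x-x^*)\ge g^Te=e^Td+(\varphi-\psi)\ge\eta(x)\varphi>0.$$

In particular $g_B\neq0$. If $\sigma\le\rho$, the step coincides with (3.2), because $P_X(x-\lambda g_B)=P_X(x-\lambda g)$ for all $\lambda>0$. If $\sigma>\rho$, nonexpansiveness gives

$$\|x^+-x^*\|^2\le\|x-x^*-\gamma\sigma g_B\|^2\le\|x-x^*\|^2-\gamma(2-\gamma)\eta(x)\sigma\varphi,$$

and $\sigma\varphi\ge\rho\psi$. ∎

## 4. A Numerical Example

Inequality (3.3) is the one derived in the proof of Theorem 4 of [10] and used in the rest of that paper. The printed statement of that theorem, formula (3.10), omits the factor $\eta(x^k)$. The following example shows that the factor is needed.

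**Example 1.** Take $X=R$, $F(x)=3x/4$, $\eta=1/4$, $x^0=1$ and $\gamma_0=1$, so that $X^*=\{0\}$. At $\beta=1$ we have

$$y=\tfrac14,\qquad e=\tfrac34,\qquad d=\tfrac3{16},\qquad\psi=\tfrac9{16},\qquad q=\tfrac14.$$

Thus $\beta_0=1$, $\eta(x^0)=1/4$, $\rho_0=4$ and $x^1=1/4$. The squared distance to the solution falls by $15/16$. Inequality (3.3) guarantees a fall of $9/16$, whereas the printed formula would require $9/4$.
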